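# Verification for Ill-Posed Semidefinite Programs with Unknown Basis and Scaling

Claude

*Autonomous unpublished manuscript*

**Keywords:** semidefinite programming, ill-posed problems, exact verification, facial reduction, bit complexity

**AMS Subject classification:** primary 90C22, secondary 65G20, 68Q25

## Abstract

Call a positive semidefinite matrix *$k$-regular* if it agrees, within a factor $2^k$ in the Löwner order, with a matrix $VDV^T$. Here $V$ has independent integer columns of length at most $2^k$, and $D$ is an arbitrary positive diagonal matrix. Suppose that a rational semidefinite program of order $n$ and bit length $\sigma$ has a $k$-regular feasible solution. We show that an exactly feasible solution can then be computed deterministically with $(n+k)^{O(\log(n+k))}\sigma^{O(1)}$ bit operations, and checked in polynomial time. Neither $V$ nor $D$ is given, Slater's condition may fail, and all solutions may be doubly exponentially large. Lower bounds for the optimal value are verified within the same time whenever they have a facial reduction proof consisting of $k$-regular matrices. The main tool extends the quasi-polynomial recursion for mean-payoff games from coordinates to subgroups.

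## 1 Introduction

Consider the semidefinite program
$$f_p^*:=\inf\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ (i=1,\dots,m),\ X\succeq0\}\tag{1}$$
with rational data, where $X$ belongs to the space $S^n$ of real symmetric matrices. The standard polynomial time bounds for (1) require an inscribed and a circumscribed ball whose radii have polynomial bit length [4, 6].

Jansson [8] showed that rigorous bounds remain possible without interior points. His boundedness qualifications turn an approximate solution into a lower bound for the primal value and an upper bound for the dual value. They require the user to know the magnitude of nearly optimal solutions, and they do not establish feasibility.

In practice an ill-posed problem is repaired by hand. One changes the basis, restricts to a face of the cone, and rescales the variables until a well-conditioned solution appears. We ask whether an algorithm can do this whenever such a repair exists.

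**Definition.** A matrix $X\in S^n$ is *$k$-regular* if there are linearly independent $v_1,\dots,v_r\in\mathbf Z^n$ with $\|v_j\|_2\le2^k$ and real numbers $d_j>0$ such that
$$N\preceq X\preceq2^kN,\qquad N=\sum_{j=1}^r d_jv_jv_j^T.\tag{2}$$

The numbers $d_j$ are not restricted, and $X$ may be singular or irrational. The class contains the following matrices:

* every positive semidefinite rational matrix, with $k$ polynomial in its bit length;
* every positive definite matrix that has condition number at most $2^k$ after some diagonal scaling;
* the images of these matrices under invertible rational congruences, with $k$ increased by a polynomial in the bit length of the congruence.

We prove that if (1) has a $k$-regular feasible solution of value at most $\gamma$, then an exactly feasible solution of value at most $\gamma$ can be found in time quasi-polynomial in $n+k$ and polynomial in the length of the data. The same holds for proofs of lower bounds by $k$-regular facial reduction sequences, of any length. Regularity is needed only for the success of the search. Every certificate that is returned is valid without assumptions.

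The result does not settle the general feasibility problem. The least admissible $k$ need not be small, and a feasible program without rational solutions [17] has no $k$-regular solution at all.

**Earlier work.** The general exact algorithm of Porkolab and Khachiyan [16] takes exponential time, and Meiburg [11] places the feasibility problem in the counting hierarchy. Tang and Lim [19] obtain expected polynomial time when all entries of the constraint matrices are randomly perturbed. Such perturbations do not preserve the degeneracies considered here.

For degenerate problems, Monniaux and Corbineau [12] search for rational faces by lattice reduction. Kolmogorov, Naldi and Zapata [9] certify feasibility from a sufficiently accurate approximation by solving polynomial equations. Rational solutions of polynomial length are within reach of the ellipsoid techniques of [6]. Pataki and Touzov [15] show how solutions of exponential length appear after a change of variables, and ask how to represent them. Our algorithm treats an unknown face, an unknown basis and unknown scales together.

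Scales in semidefinite programming are known to be related to stochastic games [1, 2]. These games, and contractions in the maximum norm, now have quasi-polynomial algorithms [13, 18]. Polynomial bounds for mean-payoff games are given in [5]. All these methods work in fixed coordinates.

The scheme of Section 4 is taken from the quasi-polynomial approach to mean-payoff games [13]: two monotone passes, two weight functions whose product grows, and a single recursive call with unchanged weights. The single expensive call goes back to Parys [14]. The new point is to carry this out when the coordinates are unknown and must be replaced by a moving flag. Working modulo an integer to prevent growth in the description of subspaces is related to the approach of Hamada and Hirai [7].

Section 2 gives an example. Section 3 states the main theorem and prepares its proof. Section 4 contains the recursion, and Section 5 completes the proof. Section 6 derives verified bounds for (1), and Section 7 concludes.

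## 2 Example

Let $W\succeq0$ be indexed by $0,\dots,r+1$ and satisfy
$$W_{00}=1,\quad W_{01}=2,\quad W_{0,j+1}=W_{jj}\ \ (1\le j<r),\quad W_{r+1,r+1}=0.$$
This is a variant of Khachiyan's example (see [15]). Substitute $X=TWT^T$, where $T$ is an invertible matrix with small nonzero integer entries, and retain only the resulting equations for $X$.

Every feasible $X$ is singular. The minors of order two give $W_{11}\ge4$ and $W_{j+1,j+1}\ge W_{jj}^2$, so $W_{rr}\ge2^{2^r}$. Hence every rational solution has exponential length, and every valid bound in Jansson's primal qualification is doubly exponential. Rescaling $X$ does not help. The term containing $W_{rr}$ dominates all its entries, so $X$ scaled to unit diagonal is doubly exponentially close to rank one.

Now put $a_1=2$, $a_{j+1}=2a_j^2$ and $a=(1,a_1,\dots,a_r,0)^T$. Then
$$W=aa^T+\operatorname{Diag}(0,a_1^2,\dots,a_r^2,0)$$
is feasible. After the zero row and column are deleted and the others are divided by $1,a_1,\dots,a_r$, its eigenvalues lie in $[1/(r+2),\,r+2]$. Thus $TWT^T$ is $k$-regular with $k=O(\log r+\log\|T\|)$. The algorithm below finds an exact solution without being told $T$ or the numbers $a_j$.

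## 3 Basic Theory

An *expansion* is a sum $\sum_i2^{e_i}H_i$ with rational matrices $H_i$ and integers $e_i$ written in binary.

**Theorem 1.** *Let a subspace $L\subseteq S^n$ be given by a rational basis of bit length $\sigma\ge n$, and let $k\ge1$ be an integer. A deterministic algorithm computes, with*
$$(n+k)^{O(\log(n+k))}\,\sigma^{O(1)}\tag{3}$$
*bit operations, an expansion $X$ with all $H_i\in L$, independent vectors $w_j\in\mathbf Z^n$ with $\|w_j\|_2\le2^{n+k}$, and integers $t_j$ such that:*

*(i) $N\preceq X\preceq2^{O(n(n+k))}N$, where $N=\sum_j4^{t_j}w_jw_j^T$;*

*(ii) the range of $X$ contains the range of every $k$-regular matrix in $L$.*

*The output has length polynomial in $\sigma+k$. The statements $X\in L$, $X\succeq0$ and $\operatorname{range}X=\operatorname{span}\{w_j\}$ can be checked in polynomial time.*

The proof collects matrices of $L$ that are positive in certain directions at the price of being slightly negative in others. It then finds weights for which the positive parts cover all the negative parts.

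Call an integer vector *short* if its length is at most $2^k$, and *moderate* if its length is at most $2^{n+k}$. Put
$$B:=4^{n(n+k+3)}.$$

**Lemma 1.** *Let $u,w_1,\dots,w_l$ be moderate, and let $S=\operatorname{span}\{w_i\}$.*

*(a) If $u\in S$, then $uu^T\preceq n^{-2}B\sum_iw_iw_i^T$.*

*(b) If $q>2^{n(n+k)}$ and $u$ is congruent modulo $q$ to a vector of $S\cap\mathbf Z^n$, then $u\in S$.*

*(c) Given a sublattice of $\mathbf Z^n$ and a positive definite rational quadratic form $Q$ on it, one can compute in polynomial time independent lattice vectors with $Q\le2^{n-1}$ whose span contains all lattice vectors with $Q\le1$.*

*Proof.* In (a) and (b) we may take the $w_i$ independent. All minors of $(w_1,\dots,w_l,u)$ are integers of modulus at most $2^{n(n+k)}$.

In (a), Cramer's rule gives $u=\sum\zeta_iw_i$ with $|\zeta_i|\le2^{n(n+k)}$, and the Cauchy–Schwarz inequality proves the claim. In (b), all minors of order $l+1$ are divisible by $q$, and hence vanish.

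For (c), compute an LLL-reduced basis $b_i$ with Gram–Schmidt vectors $b_i^*$. It satisfies $Q(b_i)\le2^{j-1}Q(b_j^*)$ for $i\le j$ [10]. Return $b_1,\dots,b_j$, where $j$ is the last index with $Q(b_j^*)\le1$, or $j=0$ if there is none. A lattice vector whose last nonzero coefficient has index $i$ has $Q\ge Q(b_i^*)$. ∎

We next describe a basis adapted to a scaling, in the spirit of the layered methods of [20]. Let $U$ have $r$ independent moderate columns, and let $D=\operatorname{Diag}(2^{\xi_1},\dots,2^{\xi_r})$. Order the positions $e=(i,j)$, $i\le j$, by increasing $\omega_e:=\xi_i+\xi_j$.

Let $(E_b)$ be the reduced echelon basis of $\{W\in S^r:UWU^T\in L\}$ for this order, indexed by its pivot positions $b$. Then $(E_b)_e\ne0$ implies $\omega_e\ge\omega_b$. By Cramer's rule, the entries are bounded by a computable number $\chi=2^{(\sigma+k)^{O(1)}}$ that does not depend on $U$ or $\xi$. Define
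$$(\widehat E_b)_e:=2^{\omega_b-\omega_e}(E_b)_e.\tag{4}$$
These entries are also bounded by $\chi$. The matrices $\widehat E_b$ form a basis of
$$\widehat L:=\{Y\in S^r:UDYDU^T\in L\},$$
and each $Y\in\widehat L$ equals $\sum_bY_b\widehat E_b$.

The next lemma replaces a boundedness qualification.

**Lemma 2.** *One can compute an integer $\Theta\ge1$ with $\log\Theta=O(n+\log(\sigma+k))$ and the following property. If $X\in L$ satisfies (2), then there are $X^*\in L$ and real numbers $e_j\in[1-\Theta,0]$ with*
$$N^*\preceq X^*\preceq BN^*,\qquad N^*=\sum_jB^{e_j}v_jv_j^T.\tag{5}$$

*Proof.* Take $U=(v_1,\dots,v_r)$ and $4^{\xi_j}=d_j$. Then $X=UDYDU^T$ with $I\preceq Y\preceq2^kI$. Let $\Delta=\lceil\log_2(2^{k+1}n^3\chi)\rceil$. For an unknown vector $\xi'$ with sums $\omega'_e$, impose
$$\omega'_e-\omega'_b=\omega_e-\omega_b\ \text{ if }0\le\omega_e-\omega_b\le\Delta,\qquad\omega'_e-\omega'_b\ge\Delta\ \text{ if }\omega_e-\omega_b>\Delta.$$
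This system has the solution $\xi$. Its rows are integer vectors of length less than $3$, and its right-hand sides lie in $[0,\Delta]$. Cramer's rule, applied to the equations of a minimal face, gives a solution with $\|\xi'\|_\infty\le n3^n\Delta$.

Form $D'$ and $\widehat E'_b$ from $\xi'$ and the same matrices $E_b$, and put $Y'=\sum_bY_b\widehat E'_b$. Each factor of a nonzero entry in (4) changes by at most $2^{-\Delta}$. Therefore
$$\|Y'-Y\|_2\le n^32^k\chi2^{-\Delta}\le\tfrac12,$$
and $I\preceq2Y'\preceq BI$. A positive multiple of $UD'Y'D'U^T\in L$ now satisfies (5) with $\Theta=2n3^n\Delta+1$. ∎

**Lemma 3.** *Let $u_1,\dots,u_r$ be independent and moderate, let $c_i$ be integers given in binary, and put $N=\sum_iB^{c_i}u_iu_i^T$. In polynomial time one can compute an expansion $Z$ with terms in $L$ and independent moderate vectors $w_1,\dots,w_l$ such that*
$$B^9\sum_iw_iw_i^T-N\preceq Z\preceq B^{15}N.\tag{6}$$
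*The span of the $w_i$ contains every short $v\in\operatorname{span}\{u_i:c_i\ge0\}$ for which some $X\in L$ satisfies*
$$vv^T\preceq X\preceq B^4N.\tag{7}$$

*Proof.* Use (4) with $U=(u_i)$ and $D=\operatorname{Diag}(B^{c_i/2})$. Let
$$\mathcal Q=\{Y\in\widehat L:-\tfrac12I\preceq Y\preceq B^{15}I\}.$$
In the coordinates $Y_b$, this set contains the ball of radius $1/(2n^2\chi)$ about $0$ and lies in the cube of radius $B^{15}$. The entries (4) can be approximated in time polynomial in the input and the number of binary places.

The ellipsoid method optimizes approximately, in polynomial time, over a convex body with known inner and outer balls and a weak membership test [6, Section 4.3]. Apply it to the truncated hypograph of $\ln\det(I+Y)$, and move the result slightly towards $0$. This gives $Y^0\in\mathcal Q$, with rational coordinates, whose objective value is within $1$ of the maximum.

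Put $R=I+Y^0$. For $Y\in\mathcal Q$, comparison with the midpoint of $Y$ and $Y^0$ gives $\det(I+R^{-1}(I+Y))\le2^{n+2}$. Thus
$$Y\preceq2^{n+2}R\qquad(Y\in\mathcal Q).\tag{8}$$
Define
$$Z=UDY^0DU^T=\sum_b2^{\omega_b}\,Y^0_b\,UE_bU^T.$$

On the lattice $\mathbf Z^n\cap\operatorname{span}\{u_i:c_i\ge0\}$, write $v=UD\hat v$ and set
$$Q(v)=4^{-k}\|v\|_2^2+2^{-n-2}B^{11}\,\hat v^TR^{-1}\hat v.$$
Only diagonal entries of $D^{-1}$ that are at most one enter this form, and $R\succeq\frac12I$. We can therefore compute a rational form $\widetilde Q$ with $Q/4\le\widetilde Q\le Q/2$ in polynomial time. Obtain the $w_i$ from Lemma 1(c) for $\widetilde Q$.

If $v$ satisfies (7), then $B^{11}X=UDYDU^T$ for some $Y\in\mathcal Q$. By (8), $B^{11}\hat v\hat v^T\preceq2^{n+2}R$. For a short lattice vector $v$ this gives $Q(v)\le2$, so $v$ lies in the span of the $w_i$.

Finally, $Q(w_i)\le2^{n+1}$. Hence $w_i$ is moderate and $\hat w_i\hat w_i^T\preceq2^{2n+3}B^{-11}R$. Summing gives $B^9\sum_iw_iw_i^T\preceq UDRDU^T=N+Z$. The upper bound in (6) follows from $Y^0\in\mathcal Q$. ∎

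## 4 Filtrations

A diagonal scaling assigns an exponent to each coordinate. When the basis is unknown, we assign an exponent to every vector instead.

Let $G=(\mathbf Z/q\mathbf Z)^n$, where $q$ is a power of a prime $p$. The *length* of a group of order $p^j$ is $j$. Let $\nu\ge2$ be the length of $G$. Sums, intersections and lengths of subgroups can be computed in polynomial time by Hermite normal forms.

A *filtration* is a function $x:G\setminus\{0\}\to\mathbf R$, extended by $x(0)=\infty$, for which all sets $x^{\ge c}=\{v:x(v)\ge c\}$ are subgroups. It has at most $\nu$ finite values, called *levels*, and is stored as a chain of subgroups. Filtrations are compared and shifted by constants pointwise. The meet $x\wedge x'$ and the join $x\vee x'$ are formed by intersecting and adding the subgroups at each $c$.

For a nonzero homomorphism $\varphi:G\to\mathbf Z/q\mathbf Z$, put
$$x(\varphi):=\max\{x(v):\varphi(v)\ne0\}.$$
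This is monotone in $x$. Moreover,
$$(x\wedge x')(v)=\min\{x(v),x'(v)\},\qquad(x\vee x')(\varphi)=\max\{x(\varphi),x'(\varphi)\}.$$

A *lower list* $\mathcal Y$ is a finite list of pairs $(v,c)$ with $v\ne0$. We write $\mathcal Y\le x$ if all *slacks* $x(v)-c$ are nonnegative. An *upper list* $\mathcal Z$ consists of pairs $(\varphi,c)$, and $x\le\mathcal Z$ means that all slacks $c-x(\varphi)$ are nonnegative. Adding a number to a list adds it to every $c$.

Every filtration $x^*$ is represented by a list of either kind with $\nu$ pairs. To see this, refine its chain to a composition series $(G_i)$. Choose $v_i\in G_i\setminus G_{i-1}$, choose $\varphi_i$ vanishing on $G_{i-1}$ but not on $G_i$, and put $c_i=x^*(v_i)$. Then $x^*\le x$ holds iff $c_i\le x(v_i)$ for all $i$, and $x\le x^*$ holds iff $x(\varphi_i)\le c_i$ for all $i$.

Fix $\eta>0$. All computed filtrations will have levels in $\eta\mathbf Z$. A *step* is a call to a given procedure that maps $x$ to a filtration $x'$ with $|x'-x|\le\eta$. The procedure may depend on its history. In a given computation:

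* $\mathcal Y$ is *respected* if $\mathcal Y\le x$ implies $\mathcal Y+\eta\le x'$ at every step;
* $\mathcal Z$ is *respected* if $x\le\mathcal Z$ implies $x'\le\mathcal Z-\eta$ at every step.

The following theorem obtains the effect of $2^l$ steps without knowledge of the lists.

**Theorem 2.** *Let $d=\lfloor3\log_{1.01}\nu\rfloor+1$, $p>2d+2$ and $h=2^l\eta$ with an integer $l\ge0$. Given $x$, one can compute $x'$ with $|x'-x|\le h$, using $(\nu(l+2))^{O(\log\nu)}$ steps and operations on subgroups and levels, such that for all lists with at most $\nu$ pairs:*

*(i) if $\mathcal Y\le x$ and $\mathcal Y+s$ is respected for all $s\in[0,8h]$, then $\mathcal Y+h\le x'$;*

*(ii) if $x\le\mathcal Z$ and $\mathcal Z-s$ is respected for all $s\in[0,8h]$, then $x'\le\mathcal Z-h$.*

*Proof.* Let $m(x;c,r)$ be the length of $x^{\ge c-r}/x^{>c+r}$. It counts the levels in $[c-r,c+r]$ with multiplicity. Inclusion of subgroups shows that $|f-x|\le\delta$ implies
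$$m(f;c',r)\le m(x;c,\ r+|c-c'|+\delta).\tag{9}$$

The *window* of a list at $(x,h)$ consists of its pairs with slack at most $8h$. A pair $(v,\varphi)$ is a *conflict* at $(x,h)$ if $\varphi(v)\ne0$ and $x(\varphi)-x(v)\le8h$. This difference is nonnegative whenever $\varphi(v)\ne0$.

We construct a procedure $A(x,h,\alpha,\beta,\theta)$. Here $\alpha(v)$ and $\beta(\varphi)$ are positive weights satisfying
$$\alpha(v)\beta(\varphi)\ge\theta\,m(x;x(v),32h)\quad\text{for every conflict at }(x,h).\tag{10}$$
Call $\mathcal Y$ *admissible* for this call if it satisfies the hypothesis of (i) and its window has total $\alpha$-weight at most $1$. Define admissibility of $\mathcal Z$ in the same way, using (ii) and $\beta$.

We prove by induction on the recursion that the output satisfies the conclusion of (i) for every admissible $\mathcal Y$, and that of (ii) for every admissible $\mathcal Z$. Each assertion holds whether or not an admissible list of the other kind exists. The theorem follows by taking $\alpha=\beta=1/\nu$ and $\theta=\nu^{-3}$.

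**Base cases.** If $h<512\eta$, perform $h/\eta$ successive steps.

Otherwise, if $\theta>1$, return the least filtration $x'\ge x-h$ that satisfies $x'(v)\ge x(v)+h$ whenever $\alpha(v)\le1$. Then $|x'-x|\le h$, which settles all pairs outside the windows. A vector in an admissible window has $\alpha(v)\le1$, and is raised by $h$.

A homomorphism in an admissible window has $\beta(\varphi)\le1$. Since $m(x;x(v),32h)\ge1$, it is by (10) in conflict with no vector of weight at most $1$. Every such vector with $\varphi(v)\ne0$ therefore has $x(v)<x(\varphi)-8h$. Hence $x'(\varphi)=x(\varphi)-h$.

**Inheritance.** In the remaining case put $h_1=h/512$ and $\theta'=1.01\,\theta$. All recursive calls except the last are made at some $(f,h')$ with $|f-x|\le3h$ and $h'\le h/4$. The following two facts hold for these calls.

* A conflict at $(f,h')$ is a conflict at $(x,h)$, and $m(f;f(v),32h')\le m(x;x(v),32h)$ by (9). Thus (10) is inherited.
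* For $0\le s\le2h$, the window of $\mathcal Y+s$ at $(f,h')$ is part of the window of $\mathcal Y$ at $(x,h)$. Also $s+8h'\le8h$, so all required shifts are respected. The same holds for $\mathcal Z-s$.

Below, $\mathcal Y$ and $\mathcal Z$ denote arbitrary admissible lists for the current call.

**First pass.** Call a level $c$ of $f$ *crowded* if
$$m(f;c,40h_1)>\tfrac12\,m(f;c,16h).$$
No two crowded levels satisfy
$$80h_1<c'-c\le15h.\tag{11}$$
Indeed, their two small intervals would be disjoint and would both lie in each of the two large intervals. The level with the smaller count could not be crowded.

For the current $f$, let $\beta_1(\varphi)=1.01\,\beta(\varphi)$ if $f(\varphi)$ is crowded, and $\beta_1(\varphi)=\frac23\beta(\varphi)$ otherwise. Starting with $f=x$, compute
$$f'=A(f,h_1,\alpha,\beta_1,\theta'),\qquad f^{\rm new}=\big(f\wedge(f'-h_1)\big)\vee(x-3h).$$
If $f^{\rm new}\ge f-h_1$, stop and put $f_1=f$. Otherwise replace $f$ by $f^{\rm new}$ and repeat.

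We check (10) for these calls. It is clear if $f(\varphi)$ is crowded. For any other conflict, (9) gives
$$m(f;f(v),32h_1)\le m(f;f(\varphi),40h_1)\le\tfrac12m(f;f(\varphi),16h)\le\tfrac12m(x;x(v),32h),$$
and $2\cdot\frac23>1.01$.

By induction over the pass, $\mathcal Y$ is admissible in every call and $\mathcal Y\le f$ is preserved. Hence
$$\mathcal Y\le f_1.\tag{12}$$

Let $s_z\ge0$ be the least slack of $\mathcal Z$ at $f_1$. Call $\mathcal Z$ *unresolved* if $s_z<2h$. In that case $\mathcal Z-s_z$ was not admissible in the last call. For otherwise a pair $(\varphi,c)$ of least slack would satisfy
$$f^{\rm new}(\varphi)\le\max\{f_1(\varphi)-2h_1,\ c-3h\}<f_1(\varphi)-h_1,$$
contrary to the stopping rule. The only condition that can fail is the weight condition. So the window of $\mathcal Z-s_z$ at $(f_1,h_1)$ has $\beta_1$-weight greater than $1$.

Let $\mathcal C$ be the set of crowded levels of $f_1$. Let $\mathcal H_z$ be the part of this window with $f_1(\varphi)\in\mathcal C$, and let $g$ be its $\beta$-weight. Then $1.01g+\frac23(1-g)>1$, so
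$$\beta(\mathcal H_z)>0.97.\tag{13}$$

**Second pass.** Call $v$ *near* at $f$ if $f(v)$ is within $16h_1$ of $\mathcal C$. Call $\varphi$ *near* at $f$ if $f(\varphi)$ is within $8h_1$ of $\mathcal C$. Put
$$\alpha_2=\begin{cases}1.1\,\alpha&\text{if near},\\ \alpha/2&\text{otherwise},\end{cases}\qquad\beta_2=\begin{cases}0.93\,\beta&\text{if near},\\3\beta&\text{otherwise}.\end{cases}$$
Starting with $f=f_1$, compute
$$f'=A(f,h_1,\alpha_2,\beta_2,\theta'),\qquad f^{\rm new}=\big(f\vee(f'+h_1)\big)\wedge(f_1+3h).$$
If $f^{\rm new}\le f+h_1$, stop and put $f_2=f$. Otherwise replace $f$ by $f^{\rm new}$ and repeat.

In a conflict at $(f,h_1)$, if $\varphi$ is near then so is $v$. The product of the weights therefore grows by a factor of at least $\min\{1.1\cdot0.93,\ 3/2\}>1.01$. This proves (10).

Suppose that $\mathcal Z$ is unresolved. As long as $f_1\le f\le\mathcal Z-s_z$, the members of $\mathcal H_z$ satisfy $f_1(\varphi)\le f(\varphi)\le f_1(\varphi)+8h_1$, and so they are near. By (13), the original window has $\beta_2$-weight at most $0.93\cdot0.97+3\cdot0.03<1$. Thus $\mathcal Z-s_z$ is admissible, and $f\le\mathcal Z-s_z$ is preserved. We conclude that
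$$f_2\le\mathcal Z-s_z\quad\text{if $\mathcal Z$ is unresolved}.\tag{14}$$

Let $s_y\ge0$ be the least slack of $\mathcal Y$ at $f_2$, and call $\mathcal Y$ *unresolved* if $s_y<2h$. In that case $\mathcal Y+s_y$ was not admissible in the last call. For otherwise (12) would give, for a pair $(v,c)$ of least slack,
$$f^{\rm new}(v)\ge\min\{f_2(v)+2h_1,\ c+3h\}>f_2(v)+h_1.$$
Let $\mathcal H_y$ be the near part of the window of $\mathcal Y+s_y$ at $(f_2,h_1)$. Its $\alpha$-weight $g$ satisfies $1.1g+\frac12(1-g)>1$, so
$$\alpha(\mathcal H_y)>5/6.\tag{15}$$

**The call with unchanged weights.** Compute
$$f_3=A(f_2,h/4,\alpha,\beta,\theta).$$
Call $v$ *favoured* if it is near at $f_2$ and $f_3(v)\ge f_2(v)+h/8$. Call $\varphi$ *favoured* if it is near at $f_2$ and $f_3(\varphi)\le f_2(\varphi)-h/8$.

If $\mathcal Y$ is unresolved, then $\mathcal Y+s_y$ is admissible for this call. The members of $\mathcal H_y$ have slack at most $8h_1<h/8$ at $f_2$, so they are favoured. Likewise, by (14), all members of $\mathcal H_z$ are favoured if $\mathcal Z$ is unresolved.

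No conflict at $(x,h)$ has both members favoured. Indeed, $f_3(v)\le f_3(\varphi)$ and $|f_2-x|\le3h$ would give
$$128h_1=h/4\le f_2(\varphi)-f_2(v)\le14h.$$
Since both members are near, two levels in $\mathcal C$ would satisfy (11).

**The last call.** Obtain $\alpha_4$ and $\beta_4$ from $\alpha$ and $\beta$ by multiplying favoured weights by $1/2$ and all others by $3$. On every conflict at $(x,h)$ the product grows by a factor of at least $3/2$. We may therefore compute
$$f_4=A(x,h,\alpha_4,\beta_4,\theta').$$
Unresolved lists are admissible for this call, by (13), (15) and $\frac12\cdot\frac56+3\cdot\frac16<1$. Return
$$x'=(x-h)\vee\Big((f_1+h)\wedge\big((f_2-h)\vee f_4\big)\Big).$$
Since $f_1\le x$, we have $|x'-x|\le h$.

For the lower list, (12) gives $\mathcal Y+h\le f_1+h$. If $\mathcal Y$ is unresolved, then $\mathcal Y+h\le f_4$. Otherwise $\mathcal Y+h\le f_2-h$. In both cases $\mathcal Y+h\le x'$.

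For the upper list, $x-h\le\mathcal Z-h$. If $\mathcal Z$ is unresolved, then both $f_2-h$ and $f_4$ are at most $\mathcal Z-h$. Otherwise $f_1+h\le\mathcal Z-h$. In both cases $x'\le\mathcal Z-h$. This completes the induction.

**Cost.** Each pass is monotone. Each repetition changes the subgroup $f^{\ge c}$ for all $c$ in an interval of length greater than $h_1$. It therefore changes the sum of the levels, counted with multiplicity, by more than $h_1$. The total change is at most $3h\nu$, so a pass makes $O(\nu)$ calls.

Only one recursive call keeps $\theta$, and it divides $h$ by four. A chain of calls with equal $\theta$ thus has at most $l+1$ members and creates $O(\nu(l+1))$ calls with parameter $\theta'$. After $d$ increases we have $\theta>1$. This gives the stated bound for the number of calls.

It remains to implement the base case $\theta>1$. The weight $\beta$ is never evaluated. The weight $\alpha(v)$ is a known function of the values at $v$ of filtrations $x_1,\dots,x_j$, where $j\le2d$. Put $x_0=x$, and enumerate the at most $\nu^{j+1}$ tuples of levels $(c_0,\dots,c_j)$. The vectors with these values form the set
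$$K\setminus\bigcup_iK_i,\qquad K=\bigcap_ix_i^{\ge c_i},\quad K_i=K\cap x_i^{>c_i}.$$
This set is empty if some $K_i=K$. Otherwise it generates $K$, because proper subgroups have index at least $p>j+2$, so $K$ is not a union of $j+2$ of them. Hence $x'$ is obtained by joining to $x-h$, at level $c_0+h$, the groups $K$ of all nonempty sets of weight at most $1$. ∎

## 5 Proof of Theorem 1

Put $\nu=n(n(n+k)+1)$. Let $p$ be the least prime allowed by Theorem 2, and put $q=p^{\nu/n}$. Then Lemma 1(b) applies, and nonzero moderate vectors are nonzero in $G$. We use the same letter for a vector and its residue.

With $\Theta$ from Lemma 2, put $\Theta_1=\Theta+10$ and $\Phi=(n+3)\Theta_1$. Let $\Lambda$ be the least power of two with $\Lambda\ge2\Phi$, and set
$$\lambda=1-1/\Lambda,\qquad\eta=1/(2\Lambda).$$

**Rules.** A *rule* $\rho$ records an application of Lemma 3 with $|c_i|\le\Theta$ and $l\ge1$. It has *premises* $(u_i,c_i)$, *conclusions* $w_i$, and matrices $N_\rho$, $Z_\rho$. Let $S_\rho$ be the image in $G$ of $\mathbf Z^n\cap\operatorname{span}\{w_i\}$. Define
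$$g_\rho(x)=\min_i\,(x(u_i)-c_i),\qquad\tau_\rho(x)=\min\{0,\ \lambda(g_\rho(x)+1)\}.$$

For a finite set of rules, let $F(x)$ be the least filtration that is at least $-\Phi$ everywhere and at least $\tau_\rho(x)$ on each $S_\rho$. The map $F$ is monotone, and $F(x+s)\le F(x)+\lambda s$ for $s\ge0$. It is therefore a contraction in the maximum norm on the closed set of all filtrations, and has a unique fixed point. Adding rules increases $F$.

As a step we use
$$x'=(x-\eta)\vee\big((x+\eta)\wedge\lfloor F(x)\rfloor_\eta\big),\tag{16}$$
where the brackets round levels down to multiples of $\eta$.

**Generating rules at $x$.** For each level $c$ of $x$, in decreasing order, apply Lemma 1(c) to the lattice $\{v\in\mathbf Z^n:x(v)\ge c\}$ and the form $4^{-k}\|v\|_2^2$. Keep each returned vector that is independent of those already kept, and label it with $c$. This gives independent moderate vectors $u_i$ with labels $\ell_i\le x(u_i)$ such that
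$$v\in\operatorname{span}\{u_i:\ell_i\ge x(v)\}\quad\text{for every short }v\ne0.\tag{17}$$
For each level $c$, apply Lemma 3 to the vectors $u_i$ with $\ell_i\ge c-\Theta$, using
$$c_i=\min\{\lfloor\ell_i-c\rfloor,\ \Theta\}.$$
If there is at least one conclusion, record the resulting rule. It satisfies $g_\rho(x)\ge c$.

**Two runs.** A *run* starts with $x=0$ and $R=\Phi$. While $R>2$, it takes the largest power of two $h$ with $8h\le R-1$, replaces $x$ by the output of Theorem 2, and replaces $R$ by $R-h$. Here $h\ge1/8\ge\eta$, and there are $O(\log\Phi)$ iterations.

Suppose that $\mathcal Y-s$ is respected for all $s\ge1$. Then Theorem 2 shows that a run preserves $\mathcal Y-R\le x$. Similarly, it preserves $x\le\mathcal Z+R$ if $\mathcal Z+s$ is respected for all $s\ge1$.

The first run starts without rules. Before each step (16), it generates the rules at the current argument and adds them to its set. The second run uses the final set of rules and adds none. From now on, $F$ belongs to this final set and $x^*$ is its fixed point. The levels of $x^*$ lie in $[-\Phi,0]$.

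For $s\ge1$ we have
$$F(x^*+s)\le x^*+s-2\eta,\qquad F(x^*-s)\ge x^*-s+2\eta.$$
Thus the upper list $x^*+s$ is respected in both runs, since the first run uses maps that are at most $F$. The lower list $x^*-s$ is respected in the second run. The outputs $x^{(1)}$ and $x^{(2)}$ therefore satisfy
$$x^{(1)}\le x^*+2,\qquad|x^{(2)}-x^*|\le2.\tag{18}$$

**The regular matrices are captured.** Take any $k$-regular matrix in $L$. Let $X^*$, $v_j$, $e_j$ be as in (5), and let $\mathcal Y$ be the list of pairs $(v_j,e_j)$. We claim that $\mathcal Y-s$ is respected in the first run for all $s\ge1$.

Suppose that $\mathcal Y-s\le x$ at some step. Pairs of slack greater than $1$ are settled by $x'\ge x-\eta$. Let the pair with index $J$ have slack at most $1$. Consider the application of Lemma 3 for the level $c=x(v_J)$, and let $N$ be its matrix. For all $j$,
$$x(v_j)-c\ge e_j-e_J-1\ge-\Theta.$$
By (17), $v_j$ lies in the span of premise vectors with $c_i\ge e_j-e_J-2$. Lemma 1(a) gives $B^{e_j-e_J}v_jv_j^T\preceq n^{-2}B^3N$. Together with (5), this yields
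$$v_Jv_J^T\preceq B^{-e_J}X^*\preceq B^4N.$$
By (17), $v_J$ also lies in $\operatorname{span}\{u_i:c_i\ge0\}$. Lemma 3 therefore produces a rule $\rho$ with $v_J\in S_\rho$. Since $g_\rho(x)\ge e_J-s$ and $e_J-s+1\le0$, we obtain $\tau_\rho(x)\ge e_J-s+1$. Now (16) gives $x'(v_J)\ge e_J-s+\eta$, which proves the claim.

It follows that $\mathcal Y-2\le x^{(1)}$. By (18),
$$x^*(v_j)\ge-\Theta-3\quad\text{for all }j.\tag{19}$$

**Selecting rules.** Put $t_\rho=\min\{0,\lfloor g_\rho(x^{(2)})\rfloor\}$. Since $|g_\rho(x^*)+1|\le\Lambda$, (18) implies $t_\rho\ge\tau_\rho(x^*)-5$.

Let $\mathcal S(\gamma)\subseteq\mathbf R^n$ be the span of the conclusions of all rules with $t_\rho\ge\gamma$. Suppose that $u$ is moderate and $x^*(u)\ge\gamma>-\Phi$. Because $x^*=F(x^*)$, the residue of $u$ lies in the sum of the groups $S_\rho$ with $\tau_\rho(x^*)\ge\gamma$. Lemma 1(b) gives
$$u\in\mathcal S(\gamma-5).\tag{20}$$
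By (19), $\mathcal S(-\Theta_1)$ thus contains the range of every $k$-regular matrix in $L$.

Go through the rules in order of decreasing $t_\rho$, and select those that enlarge the span of the conclusions. At most $n$ rules are selected, and they define the same spaces $\mathcal S(\gamma)$. For some $i\in\{1,\dots,n+1\}$, no selected $t_\rho$ lies in $[-(i+1)\Theta_1,-i\Theta_1)$. Let $\mathcal R$ consist of the selected rules with $t_\rho\ge-i\Theta_1$. Define
$$X=\sum_{\rho\in\mathcal R}B^{t_\rho}Z_\rho,\qquad M=\sum_{\rho\in\mathcal R}B^{t_\rho}\sum_{w\text{ conclusion of }\rho}ww^T.$$

**Positivity.** Let $(u,c)$ be a premise of $\rho\in\mathcal R$. By (18), $x^*(u)\ge c+t_\rho-2$. Also,
$$c+t_\rho-7>-(i+1)\Theta_1>-\Phi.$$
By (20) and the choice of $i$, the vector $u$ lies in the span of the conclusions of rules $\pi\in\mathcal R$ with $t_\pi\ge c+t_\rho-7$. Lemma 1(a) gives $B^{t_\rho+c}uu^T\preceq n^{-2}B^8M$. There are at most $n^2$ premises, so
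$$\sum_{\rho\in\mathcal R}B^{t_\rho}N_\rho\preceq B^8M.$$
Summing the inequalities (6), we obtain
$$M\preceq(B^9-B^8)M\preceq X\preceq B^{23}M.$$
The range of $X$ contains $\mathcal S(-\Theta_1)$, which proves (ii).

From the at most $n^2$ terms of $M$, choose independent vectors greedily in order of decreasing weight, and let $N$ be the sum of the chosen terms. Lemma 1(a) gives $N\preceq M\preceq BN$. Since $B$ is a power of four, this proves (i).

**Checking and cost.** The expansion $X$ has at most $n^3$ terms, each of polynomial length. By (4) and the bounds just proved, each term lies between $-\kappa N$ and $\kappa N$ for some $\kappa=2^{(\sigma+k)^{O(1)}}$.

Write $N=WD^2W^T$ with $W=(w_j)$. Rational linear algebra checks that $H_i\in L$ and finds matrices $H_i'$ with $H_i=WH_i'W^T$. The matrix $\sum_i2^{e_i}D^{-1}H_i'D^{-1}$ is at least $I$, and its terms have norm at most $\kappa$. Evaluating it with error at most $1/4$ in the spectral norm verifies its positive definiteness in polynomial time.

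All levels have $O(\log\Lambda)$ bits, and Theorem 2 is used with $l=O(\log\Lambda)=O(n+\log(\sigma+k))$. The number of steps, and hence of rules, is $(n+k+\log\sigma)^{O(\log(n+k))}$. A step costs a polynomial in $\sigma+k$ and the number of rules. Finally, for constant $c$, the number $(\log\sigma)^{c\log(n+k)}$ is at most $(n+k)^{c\log(n+k)}$ if $\log\sigma\le n+k$, and is $O(\sigma)$ otherwise. This proves (3). ∎

## 6 Verification

For rational $\gamma$, define a subspace of $S^{n+2}$ by
$$L_\gamma=\{\operatorname{Diag}(X,\tau,\zeta):\ \langle A_i,X\rangle=b_i\tau\ (i=1,\dots,m),\ \ \langle C,X\rangle+\zeta=\gamma\tau\}.$$
Problem (1) has a feasible solution of value at most $\gamma$ iff $L_\gamma$ contains a positive semidefinite matrix with $\tau>0$.

Given positive semidefinite matrices $Y_1,\dots,Y_r$, put $U_0=\mathbf R^{n+2}$ and $U_i=U_{i-1}\cap\ker Y_i$. We call the matrices a *refutation of $\gamma$* if:

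* each $Y_i$ agrees, as a quadratic form on $U_{i-1}$, with an element of $L_\gamma^\perp$;
* the unit vector belonging to $\tau$ is orthogonal to $U_r$.

By induction, every positive semidefinite element of $L_\gamma$ is orthogonal to $Y_i$ and has range in $U_i$. A refutation therefore forces $\tau=0$ and proves $f_p^*\ge\gamma$. This is facial reduction [3]. The refutation is *$k$-regular* if all $Y_i$ are.

**Theorem 3.** *Let $\sigma$ be the bit length of (1) and $\gamma$. For each $k\ge1$, two tests can be carried out within the bound (3).*

*(i) The first test either fails or returns a feasible solution $X/\tau$ of value at most $\gamma$, where $X$ and $\tau$ are expansions. It succeeds if (1) has a $k$-regular feasible solution of value at most $\gamma$.*

*(ii) The second test either fails or returns a refutation of $\gamma$. It succeeds if a $k$-regular refutation exists.*

*Both certificates can be checked in time polynomial in $\sigma+k$.*

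*Proof.* If $X$ is $k$-regular and $\zeta\ge0$, then $\operatorname{Diag}(X,1,\zeta)$ is $k$-regular. Hence (i) follows from Theorem 1 for $L_\gamma$. The computed range shows whether $\tau>0$.

For (ii), start with $U=\mathbf R^{n+2}$. Apply Theorem 1 to the space $L(U)$ of all matrices that agree on $U$ with an element of $L_\gamma^\perp$. Record the output $Y$, and replace $U$ by $U\cap\ker Y$. Stop when $U$ no longer changes, which happens after at most $n+3$ applications. The space $U^\perp$ is always spanned by integer vectors of length at most $2^{n+2+k}$. Thus the bit lengths of the spaces $L(U)$ are bounded by one polynomial.

Let $(Y_i)$ be a $k$-regular refutation, and let $U$ and $Y$ be the final subspace and output. If $U\subseteq U_{i-1}$, then $Y_i\in L(U)$. Theorem 1 gives $U\subseteq\ker Y\subseteq\ker Y_i$, so $U\subseteq U_i$. By induction $U\subseteq U_r$, and the recorded matrices form a refutation. ∎

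The parameter $k$ need not be known. Running the tests for $k=1,2,4,\dots$ terminates within the bound (3) for the least $k$ that admits either kind of certificate, provided such a $k$ exists.

**Corollary 6.1.** *Let $0<\varepsilon\le R$ be rational, and suppose that $|f_p^*|\le R$. With $O(1+\log(R/\varepsilon))$ tests one obtains:*

*(i) a verified upper bound $\overline f\le f_p^*+2\varepsilon$, if some $k$-regular feasible solution has value at most $f_p^*+\varepsilon$;*

*(ii) a verified lower bound $\underline f\ge f_p^*-2\varepsilon$, if $C-\sum_iy_iA_i$ is $k$-regular for some $y$ with $b^Ty\ge f_p^*-\varepsilon$.*

*Proof.* In (i), the first test succeeds for $\gamma\ge f_p^*+\varepsilon$ and fails for $\gamma<f_p^*$. In (ii), the matrix $\operatorname{Diag}(C-\sum_iy_iA_i,\ b^Ty-\gamma,\ 1)$ is a $k$-regular refutation of every $\gamma<b^Ty$, and the second test fails for $\gamma>f_p^*$. In each case, bisect between a successful and an unsuccessful value until they differ by at most $\varepsilon$. ∎

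For instance, the Equicut relaxation studied in [8] has the constraints $\operatorname{diag}X=e$ and $e^TXe=0$, where $e$ is the vector of ones. Give the feasible matrix $(nI-ee^T)/(n-1)$ weight $\delta$ in a convex combination with an optimal solution. The result lies between $(\delta/n)N$ and $nN$, where $N=\sum_{i<n}(e_i-e_n)(e_i-e_n)^T$ and the $e_i$ are the unit vectors. It is therefore $O(\log(n/\delta))$-regular. The corollary verifies an upper bound for this relaxation without being told the face.

## 7 Conclusion

For ill-posed programs with a $k$-regular certificate, exact verification needs no knowledge of the face, the basis or the magnitude of the solutions. Its cost is quasi-polynomial in $n+k$ and polynomial in the length of the data. The constants in the recursion are large, and no practical efficiency is claimed.

Two questions remain open here. The first is whether Theorem 2 has a polynomial version, as the progress on games [5] might suggest. The second is whether the integer vectors in (2) can be replaced by vectors over an unknown number field, which would admit irrational faces.
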